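# The Jump Complexity of Universal Text-Learners for Semantic Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** A universal text-learner receives a set $B$ of grammars for a class of recursively enumerable languages and must learn this class whenever some, possibly nonrecursive, learner can. Stephan and Terwijn showed that the index set of the class suffices for identification in the limit, whereas finite identification needs its jump. Here the number of jumps is determined for every *semantic criterion*. Such a criterion requires almost all answers to be acceptable, where acceptability is an arbitrary relation between the answer, the target and the set of data seen. Jumps are taken relative to a fixed oracle, which may depend on the criterion but not on the class. Every semantic criterion has a combinatorial invariant $\delta\le\omega_1$, its Helly rank, and for countable $\eta$ a universal learner with $\eta$ jumps exists if and only if $\eta\ge 2\delta$. All values of $\delta$ occur. No jump is needed exactly when learnability has a tell-tale characterization in Angluin's form. For a natural coding criterion there is a learnable uniformly recursive class without a hyperarithmetic learner. Odd numbers arise outside the semantic criteria: identification with at most $n$ mind changes, $n$ finite, needs exactly $2n+1$ jumps.

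## 1 Introduction

In Gold's model [11], a learner is shown the elements of an unknown language one at a time and gives an answer after each of them. Originally the answers were grammars, which had to be correct from some point on. Many other standards of success have been studied since. The answer may be a grammar with a few errors [7], a new element of the language [14], a dense subset of it [15], or a short list containing a correct grammar [9].

For each standard one can ask for a single learner which, once it is told what class it faces, succeeds on every class that can be learned at all. Osherson, Stob and Weinstein [17], Kapur and Bilardi [12], and Baliga, Case and Jain [3] studied the computable synthesis of learners. Stephan and Terwijn [20] asked which noncomputable resources a universal learner needs. For identification in the limit they showed that any set $B$ of grammars for the class suffices, together with a fixed oracle of degree $\mathbf 0''$. For finite identification they showed that even the full index set $B$ is insufficient, whatever fixed oracle is added, but that $B'$ suffices. So some criteria require infinitely much of the description to be evaluated before an answer is given.

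The present paper determines how much evaluation is required for every criterion of the form "almost all answers are acceptable". The amount depends only on the minimal descending chains of languages which have no acceptable answer in common. If these chains have at most $h\ge2$ terms, then $2h-4$ jumps suffice. The exact value is given by an ordinal refinement of this Helly number, the *Helly rank* $\delta$.

> **Main result (Theorem 2.5).** For a semantic criterion of Helly rank $\delta$ and a countable ordinal $\eta$, there is a universal learner working from $(A\oplus B)^{(\eta)}$, for some fixed oracle $A$, if and only if $\eta\ge2\delta$.

Section 2 gives the definitions. Section 3 constructs the learner and Section 4 shows that it is optimal. It follows that the least number of jumps is always even, and that the jump can be avoided precisely when an analogue of Angluin's tell-tale theorem [1] holds.

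Section 5 computes the rank of several criteria and shows that every rank occurs. One example asks for a code which is within one bit of optimal for the letter frequencies of the target. For $m\ge3$ letters this takes exactly $2m-4$ jumps. For infinitely many letters no countable number of jumps suffices, and some learnable uniformly recursive class has no hyperarithmetic learner. By contrast, a high oracle suffices to identify all identifiable uniformly recursive classes [20, Theorem 3.3]. Section 6 treats syntactic convergence and finite mind change bounds. The Turing degree of the fixed oracle $A$ is not determined in general.

The closest structural result is due to Charikar, Pabbaraju and Tewari [9], who characterize list identification by nested tell-tales. Their condition extends to arbitrary semantic criteria, and this extension (Corollary 3.2) serves here as a tool. The learner uses the critical languages of Kleinberg and Mullainathan [14]. The lower bound uses the locking sequences of Blum and Blum [5], together with the familiar coding of two quantifiers into each level of a tree, as in Cenzer and Mauldin [8] and Westrick [21]. Beros [4] computed the arithmetical complexity of computable learnability for four classical criteria. Cipriani, Ritter and San Mauro [10] study learning up to an equivalence relation and separate effective from noneffective learnability there. Helly numbers play a different role in proper PAC learning [6].

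For recursion theory see [2, 18] and for Borel sets see [13]. A *language* is a recursively enumerable subset of $\mathbb N$, and $W_e$ is the language with grammar $e$. The set of finite strings over $L\cup\{\#\}$ is $L^*$, and $range(\sigma)$ is the set of numbers in $\sigma$. A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. The symbol $\subset$ denotes proper inclusion, $L{\upharpoonright}n$ is $L\cap[0,n)$, and
$$H\subset_n L\quad\text{means}\quad L{\upharpoonright}n\subseteq H\subset L.$$
Ordinal multiplication is written so that $2(\lambda+n)=\lambda+2n$ for limit $\lambda$ and finite $n$. The Borel classes $\mathbf\Sigma^0_\xi,\mathbf\Pi^0_\xi,\mathbf\Delta^0_\xi$ refer to Cantor space.

## 2 Semantic Criteria and Their Helly Rank

**Definition 2.1** A *semantic criterion* assigns to every language $L$ and every finite $D\subseteq L$ a set $Acc(L,D)\subseteq\mathbb N$ of acceptable answers. A partial function $N$ *learns* $L$ if it is defined on $L^*$ and, on every text for $L$, satisfies $N(\sigma)\in Acc(L,range(\sigma))$ for almost all prefixes $\sigma$. A class is *learnable* if some $N$, of any complexity, learns all its members.

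A string $\sigma\in L^*$ *locks* $L$ if there is no $\tau\in L^*$ for which $N(\sigma\tau)$ is defined and outside $Acc(L,range(\sigma\tau))$. If $N$ learns $L$, then every string in $L^*$ extends to one that locks $L$ [5]. Otherwise one could alternately force an unacceptable answer and append the next element of $L$.

**Definition 2.2** As in [20], $B$ is a set *for* $\mathcal L$ if $\mathcal L=\{W_e:e\in B\}$. A *universal learner with $\eta$ jumps* consists of an oracle $A$ and a machine which, with oracle $(A\oplus B)^{(\eta)}$, learns $\mathcal L$ whenever $\mathcal L$ is learnable and $B$ is a set for $\mathcal L$. Here $\eta$ is countable, and the jump is iterated along an $A$-recursive well-ordering, with joins at limit stages.

Two standard facts are used. The first is the relativized correspondence between the jump hierarchy and the Borel hierarchy [2]. For the second see [13, Section 22].

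**Fact 2.3**

(a) *Sets $U_0,U_1,\ldots\subseteq2^{\mathbb N}$ are all $\mathbf\Sigma^0_{1+\eta}$ if and only if, for some $A$, the set $\{i:X\in U_i\}$ is recursively enumerable in $(A\oplus X)^{(\eta)}$ uniformly in $X$.*

(b) *For every countable $\xi\ge1$, some $\mathbf\Sigma^0_\xi$ set is not $\mathbf\Pi^0_\xi$. Every $\mathbf\Sigma^0_\xi$ set is a countable disjoint union of sets which are clopen if $\xi=1$ and belong to $\bigcup_{\zeta<\xi}\mathbf\Pi^0_\zeta$ if $\xi>1$.*

Fix a semantic criterion. A *chain* is a nonempty sequence $c=(L_0,\ldots,L_m)$ of languages with $L_0\supset\dots\supset L_m$. Its last term is denoted by $L_c$, and $cH$ is its extension by a language $H\subset L_c$. A *subchain* is a nonempty subsequence.

The chain $c$ *clashes* if for every $n$ there is a finite $D$ with
$$L_c{\upharpoonright}n\subseteq D\subseteq L_c\quad\text{and}\quad Acc(L_0,D)\cap\dots\cap Acc(L_m,D)=\emptyset .$$
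If $c$ does not clash, let $q(c)$ be an $n$ for which there is no such $D$. An *obstruction* is a clashing chain without a clashing proper subchain. Every clashing chain contains an obstruction.

A *tree of languages* is a rooted tree of chains under the prefix order in which the children of a node $t$ have the form $tH$. Every node $t$ other than a leaf must have infinitely many children, and for each $n$ almost all of them must satisfy $H\subset_n L_t$. A *thinning* keeps the root and, at each retained node other than a leaf, infinitely many children.

**Definition 2.4** An *obstruction tree* is a well-founded tree of languages whose leaves are obstructions. A leaf has height $0$. A node with children $t_0,t_1,\ldots$ has height
$$\Big(\sup_m\min_{i\ge m}ht(t_i)\Big)+1 .$$
The height of the tree is that of its root. The *Helly rank* $\delta\le\omega_1$ is the supremum of all $\gamma$ such that some obstruction tree with a one-term root has height $\gamma+1$. It is $0$ if there is no such $\gamma$.

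By induction, thinning never lowers the height of a retained node. If every obstruction has at most $h\ge2$ terms, then $\delta\le h-2$.

**Theorem 2.5** *Let a semantic criterion have Helly rank $\delta$, and let $\eta$ be countable. A universal learner with $\eta$ jumps exists if and only if $\eta\ge2\delta$. The same holds if the learner has to succeed only when $B$ is the full index set of the class.*

The two directions are Theorems 3.3 and 4.3. Both use the following notion. A chain $c$ is *bad* for $\mathcal L$ if it is the root of an obstruction tree in which all languages appended to $c$ belong to $\mathcal L$. The bad chains form the least set satisfying
$$c\text{ is bad}\iff c\text{ is an obstruction}\ \vee\ (\forall n)(\exists H\in\mathcal L)\,[H\subset_nL_c\wedge cH\text{ is bad}].\tag{1}$$
A *bad member* of $\mathcal L$ is an $L\in\mathcal L$ for which the chain $(L)$ is bad.

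**Lemma 2.6** *Let $N$ learn $\mathcal L$ and let $c$ be a chain of members of $\mathcal L$. If one string locks all terms of $c$, then $c$ is not bad.*

**Proof** Suppose that an obstruction tree witnesses that $c$ is bad. Let $\sigma$ lock all terms of a node $t$ which is not a leaf. Some child $tH$ has $range(\sigma)\subseteq H$. Extend $\sigma$ within $H^*$ so that it locks $H$. The extension still locks the terms of $t$, since they contain $H$.

By well-foundedness, repeating this step gives a leaf $t$ and a string $\sigma$ locking all its terms. Choose $D\supseteq range(\sigma)$ as in the definition of a clash, and extend $\sigma$ to a string with range $D$. The answer of $N$ on this string is acceptable for all terms of $t$, a contradiction. ∎

## 3 Universal Learning With Iterated Jumps

The learner is constructed in two steps. The first reduces learning to questions about a set $\mathcal C$ of chains. The second chooses $\mathcal C$, independently of the class, so that $2\delta$ jumps answer these questions.

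Let $\mathcal C$ be a set of chains and $n_0$ a function from chains to numbers such that
$$\text{if $c$ has one term or $c\in\mathcal C$, and $H\subset_{n_0(c)}L_c$, then $cH\in\mathcal C$.}\tag{2}$$
For $c\in\mathcal C$ and $n\ge n_0(c)$, the questions are the following.

- $Bad(c)$: Is $c$ bad for $\mathcal L$?
- $Ext(c,n)$: Is there an $H\in\mathcal L$ such that $H\subset_nL_c$ and $cH$ is bad for $\mathcal L$?

**Proposition 3.1** *Assume (2). There is one procedure which learns every class $\mathcal L$ without a bad member. It is computable from any set $B$ for $\mathcal L$, the answers to these questions, and a fixed oracle.*

**Proof** The fixed oracle codes the inclusion problem for languages, $Acc$, $\mathcal C$, $n_0$, the set of clashing chains and $q$. Let $I$ be the set of those $e\in B$ which are the least grammar in $B$ for their language.

For $e\in I$, consider the finitely many chains $c$ which end in $W_e$ and whose terms are among the $W_i$ with $i\in I$ and $i\le e$. Let $f(e)$ be the largest of the following numbers:

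- $n_0(c)$, for each such $c$;
- $q(c)$, for each such $c$ which does not clash;
- the least $n\ge n_0(c)$ for which $Ext(c,n)$ is false, for each such $c\in\mathcal C$ which is not bad.

The numbers in the last item exist by (1). On input $\sigma$ with $D=range(\sigma)$, the learner proceeds as follows.

> Call $e\in I$ a *candidate* if $e\le|\sigma|$ and $W_e{\upharpoonright}f(e)\subseteq D\subseteq W_e$. If there is no candidate, output $0$.
>
> Call a candidate $e$ *critical* if $W_e\subseteq W_i$ for all candidates $i<e$.
>
> Discard every critical $i$ for which there is a critical $e>i$ such that $(W_i,W_e)$ is bad.
>
> Output the least answer which lies in $Acc(W_e,D)$ for all remaining critical $e$.

First it is shown that the procedure is well defined. If $i<e$ are critical, then $W_i{\upharpoonright}f(i)\subseteq D\subseteq W_e$, so
$$W_e\subset_{f(i)}W_i.\tag{3}$$
By (2), the pair $(W_i,W_e)$ lies in $\mathcal C$, so the learner may ask whether it is bad. The least candidate is critical, and the largest critical index is not discarded. Hence the remaining languages form a chain $c$.

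Every subchain of $c$ with at least two terms lies in $\mathcal C$ and is not bad. For pairs this follows from the discarding step. A longer subchain has the form $dW_e$ with $L_d=W_i$ and $i<e$. By induction, $d$ lies in $\mathcal C$ and is not bad. The definition of $f(i)$, together with (2) and (3), then gives the same for $dW_e$.

One-term subchains are not bad, by the assumption on $\mathcal L$. So $c$ contains no obstruction and therefore does not clash. Since $L_c{\upharpoonright}q(c)\subseteq D\subseteq L_c$, a common acceptable answer exists.

Now consider a text for $L=W_e$ with $e\in I$. On all sufficiently long prefixes, $e$ is a candidate and no $i<e$ with $L\not\subseteq W_i$ is a candidate. So $e$ is critical. As $(L)$ is not bad, (1) gives an $n$ such that $(L,H)$ is not bad for any $H\in\mathcal L$ with $H\subset_nL$. Once $L{\upharpoonright}n\subseteq D$, the index $e$ is never discarded. Hence almost all answers are acceptable for $L$. ∎

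The number $n$ in the last paragraph is never computed by the learner. This is why trees of height $\delta+1$ will cost only $2\delta$ jumps.

**Corollary 3.2** *Under any semantic criterion, a class is learnable if and only if it has no bad member. For some fixed $A$, one machine learns every learnable class from the hyperjump of $A\oplus B$, where $B$ is any set for the class.*

**Proof** Lemma 2.6 gives one direction. For the other, apply Proposition 3.1 with $\mathcal C$ the set of all chains and $n_0=0$. Let $A$ be its fixed oracle. Then (1) is a monotone arithmetical induction relative to $A\oplus B$, so all the questions are uniformly $\Pi^1_1(A\oplus B)$. ∎

**Theorem 3.3** *A semantic criterion of countable Helly rank $\delta$ has a universal learner with $2\delta$ jumps.*

**Proof** For a chain $c$, let $r(c)$ be the supremum of the heights of all obstruction trees with root $c$. In this proof the empty supremum is $-1$. Put
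$$s(c)=\min_n\ \sup\{r(cH):H\subset_nL_c\},$$
and let $n_0(c)$ attain the minimum. Here $H$ ranges over all languages, so $r$, $s$ and $n_0$ depend only on the criterion. The key property is the following.

> If $\gamma$ is countable and $0\le\gamma\le s(c)$, then $c$ is the root of an obstruction tree of height at least $\gamma+1$. (4)

To prove (4), choose a nondecreasing sequence of ordinals $\gamma_n$ with supremum $\gamma$, each of them zero or a successor. For every $n$ one has $\sup\{r(cH):H\subset_nL_c\}\ge\gamma_n$. Since $\gamma_n$ is not a limit, there is an $H_n\subset_nL_c$ such that $cH_n$ is the root of an obstruction tree of height at least $\gamma_n$. Each language occurs only finitely often among the $H_n$. Pass to a subsequence without repetitions and attach the corresponding trees to $c$. This gives (4).

By (4), every one-term chain $c$ has $s(c)\le\delta$. Moreover, if $r(c)$ is countable, then either $s(c)=-1$ or $s(c)<r(c)$. Therefore $\mathcal C=\{c:r(c)\le\delta\}$ satisfies (2).

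Identify each question with the set of those $B$ for which the answer is positive. The following is shown by induction on $r(c)$.

> If $\rho\ge r(c)$ is a countable ordinal and $n\ge n_0(c)$, then $Bad(c)$ and $Ext(c,n)$ are $\mathbf\Delta^0_{1+2\rho}$. (5)

If $s(c)=-1$, then $Ext(c,n)$ is empty, and $Bad(c)$ is empty or the whole space. Otherwise let $s=s(c)<r(c)$. Then
$$Ext(c,n)=\bigcup_{e\,:\,W_e\subset_nL_c}\big(\{B:e\in B\}\cap Bad(cW_e)\big).$$
Each chain $cW_e$ in this union has $r(cW_e)\le s$. By induction the union is $\mathbf\Sigma^0_{1+2s}$. By (1), $Bad(c)$ is then $\mathbf\Pi^0_{1+2s+1}$. Both sets are $\mathbf\Delta^0_{1+2(s+1)}$, which proves (5).

So all questions asked in Proposition 3.1 are $\mathbf\Delta^0_{1+2\delta}$. By Fact 2.3(a), applied to these sets and their complements, they are uniformly decidable in $(A\oplus B)^{(2\delta)}$ for some $A$. This $A$ can be chosen to compute the fixed oracle of Proposition 3.1 as well. ∎

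## 4 The Number of Jumps Is Optimal

For the lower bound, information is coded into subclasses of an obstruction tree. One has to ensure that languages from different parts of the tree do not combine into unintended obstruction trees. This is where the minimality of obstructions is used.

A tree $T$ of languages is *separated* if there are numbers $n_t$ such that, for all nodes $s$ and $t$,
$$L_s{\upharpoonright}n_t=L_t{\upharpoonright}n_t\iff t\preceq s .$$
In particular, $t\mapsto L_t$ is then injective. For $S\subseteq T$ put $\mathcal L_S=\{L_t:t\in S\}$. The *$S$-full* nodes are generated by the following rule: $t$ is $S$-full if $t\in S$ and $t$ either is a leaf or has infinitely many $S$-full children.

**Lemma 4.1** *Let $T$ be a tree of languages with a one-term root.*

(a) *$T$ has a separated thinning.*

(b) *Suppose that $T$ is separated, that every node extends to a leaf, and that every leaf is an obstruction. Then every obstruction tree with a one-term root and with all its languages in $\mathcal L_T$ has a thinning which is also a thinning of $T$. For $S\subseteq T$, the class $\mathcal L_S$ is learnable if and only if the root of $T$ is not $S$-full.*

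**Proof** (a) Give the root the number $0$. At a retained node $t$, keep children $tH_0,tH_1,\ldots$ for which the numbers $d_i=\min(L_t-H_i)$ satisfy $n_t\le d_0<d_1<\cdots$, and put $n_{tH_i}=d_i+1$. Then $t\preceq s$ implies $L_s{\upharpoonright}n_t=L_t{\upharpoonright}n_t$.

Suppose that $t\not\preceq s$, and let $u$ be their longest common prefix. Use the notation $H_i,d_i$ for the children of $u$, and let $t$ extend $uH_i$. If $s=u$, then $L_s$ and $L_t$ differ at $d_i$. If $s$ extends $uH_j$ with $j\ne i$, they differ at $d_{\min(i,j)}$. Both numbers are below $n_t$.

(b) Let $U$ be such an obstruction tree. Thin it so that $H\subset_{n_t}L_t$ whenever $uH$ is a child of $u$ and $L_u=L_t$. By separation, $H=L_s$ for some $s\succ t$. So every node of the thinned tree is a subchain of a node of $T$, and hence of a leaf of $T$.

A leaf of $U$ clashes, and no proper subchain of a leaf of $T$ does. Therefore every leaf of the thinned tree is a leaf of $T$. All its other nodes are prefixes of leaves, so it is a thinning of $T$.

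If the languages of $U$ lie in $\mathcal L_S$, this thinning lies in $S$, so the root is $S$-full. Conversely, every $S$-full node is bad for $\mathcal L_S$. Corollary 3.2 completes the proof. ∎

The next lemma concerns only the shape of a tree. Heights and full nodes are defined as before.

**Lemma 4.2** *Let $T$ be a countable well-founded tree in which every node is a leaf or has infinitely many children. Let $ht(t)>\beta$ and $P\in\mathbf\Pi^0_{1+2\beta+1}$. Then there is a continuous map $X\mapsto S_X\subseteq\{s:s\succeq t\}$ such that $t$ is $S_X$-full if and only if $X\in P$.*

**Proof** The proof is by induction on $\beta$. Write $P$ as the intersection of a decreasing sequence of $\mathbf\Sigma^0_{1+2\beta}$ sets $Q_m$. By Fact 2.3(b), each $Q_m$ is a disjoint union of pieces $P_{m,i}$. The pieces are clopen if $\beta=0$. Otherwise each is $\mathbf\Pi^0_{1+2\beta'+1}$ for some $\beta'<\beta$. Now $X\in P$ if and only if $X\in P_{m,i}$ for infinitely many pairs $(m,i)$.

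For every $\beta'<\beta$, almost all children of $t$ have height above $\beta'$. So distinct children of sufficient height can be assigned to the pairs $(m,i)$. Define $S_X$ on the subtree of the assigned child so that this child is full exactly when $X\in P_{m,i}$. For a clopen piece, include all of the subtree or none of it. For the other pieces, use the induction hypothesis. Finally, include $t$ and omit the subtrees of the unassigned children. ∎

**Theorem 4.3** *If a semantic criterion has Helly rank $\delta$ and $\eta<2\delta$, then there is no universal learner with $\eta$ jumps, even for full index sets.*

**Proof** Write $\eta$ as $2\beta$ or $2\beta+1$. Then $\beta<\delta$. So there is an obstruction tree $T$ with a root $(L)$ in which almost all children of the root have height above $\beta$. After thinning, $T$ is separated and all children $t_0,t_1,\ldots$ of the root have height above $\beta$.

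Put $\xi=1+2\beta+1$. Choose a set $Q$ which is $\mathbf\Sigma^0_{\xi+1}$ but not $\mathbf\Pi^0_{\xi+1}$, and write it as a disjoint union of $\mathbf\Pi^0_\xi$ sets $P_i$. Lemma 4.2 gives a continuous map $X\mapsto S_X\subseteq T$ such that $S_X$ contains the root and
$$t_i\text{ is $S_X$-full}\iff X\in P_i .$$
At most one child of the root is full. By Lemma 4.1, the class $\mathcal L_{S_X}$ is therefore learnable for every $X$. Its index set $B_X$ depends continuously on $X$, since each grammar describes the language of at most one node.

Assume that there is a universal learner with $\eta$ jumps, and let $N_X$ be the learner it yields for $B_X$. By Fact 2.3(a), each set $\{X:N_X(\tau)=a\}$ is $\mathbf\Sigma^0_{1+\eta}$, and $1+\eta\le\xi$. Hence, for $\sigma\in L^*$, the set
$$G_\sigma=\{X:\sigma\text{ locks $L$ for }N_X\}$$
is $\mathbf\Pi^0_\xi$. Every $X$ belongs to some $G_\sigma$.

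Choose $m(\sigma)$ such that $range(\sigma)\subseteq L_{t_i}$ for all $i\ge m(\sigma)$. Suppose that $X\in G_\sigma\cap P_i$ for such an $i$. Then $t_i=(L,L_{t_i})$ is a bad chain of members of $\mathcal L_{S_X}$, and $\sigma$ extends to a string locking both its terms. This contradicts Lemma 2.6. It follows that
$$X\notin Q\iff(\exists\sigma\in L^*)\,[X\in G_\sigma\wedge(\forall i<m(\sigma))\,[X\notin P_i]].$$
The right side is $\mathbf\Sigma^0_{\xi+1}$, contrary to the choice of $Q$. ∎

This completes the proof of Theorem 2.5. The learner of [20, Theorem 2.2] is verified by means of Angluin's tell-tales. The next result shows that a condition of this form is behind every jump-free universal learner for a semantic criterion.

**Corollary 4.4** *For a semantic criterion the following are equivalent.*

(a) *The Helly rank is $0$.*

(b) *There is a universal learner with no jump.*

(c) *There is a universal learner with one jump.*

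(d) *There is a binary relation $R$ on languages such that a class $\mathcal L$ is learnable if and only if every $L\in\mathcal L$ has a finite subset $F$ with $R(L,H)$ for all $H\in\mathcal L$ satisfying $F\subseteq H\subseteq L$.*

*Furthermore, the set of all $B$ which describe a learnable class is Borel if and only if the Helly rank is countable.*

**Proof** The equivalence of (a), (b) and (c) follows from Theorem 2.5.

Assume (a). Let $R(L,L)$ say that $(L)$ is not an obstruction. For $H\subset L$, let $R(L,H)$ say that $(L,H)$ is not an obstruction. By the proof of Theorem 3.3, a pair $(L,H)$ with $H\subset_{n_0((L))}L$ has $r((L,H))\le0$, so it is bad exactly when it is an obstruction. Now (1) and Corollary 3.2 give (d).

If (d) holds, unlearnability is a $\mathbf\Sigma^0_3$ property of $B$. If $\delta\ge1$, then Lemmas 4.1 and 4.2 with $\beta=1$ reduce every $\mathbf\Pi^0_4$ set continuously to unlearnability. So (d) implies (a).

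For countable $\delta$, learnability is Borel by (5) and Corollary 3.2. For $\delta=\omega_1$, Lemmas 4.1 and 4.2 reduce every Borel set continuously to unlearnability, which therefore is not Borel. ∎

## 5 Criteria of Every Rank

Many familiar criteria satisfy
$$Acc(L,D)\cap Acc(H',D)\subseteq Acc(H,D)\quad\text{whenever }D\subseteq H'\subseteq H\subseteq L .$$
Only the first and last terms of a chain then matter, so $\delta=0$. This applies when the answer must be a grammar for the target, a grammar for a finite variant, an element of the target not yet seen, or a grammar for a subset with at least a prescribed lower density in the target.

Grammars with at most $k$ errors also give rank $0$. If the ends of a chain have a common acceptable answer, they differ in at most $2k$ elements. Refine the chain so that consecutive terms differ in one element. A grammar for a middle term is then acceptable for all terms.

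For lists of $k$ grammars, the obstructions are the chains with $k+1$ terms. Deleting one element at each step from an infinite language gives an obstruction tree of height $k$, so $\delta=k-1$.

An infinite rank appears if the list may have $g(L)=1+\min\{e:W_e=L\}$ entries. An obstruction beginning with $L$ has at most $g(L)+1$ terms, so all heights are finite. For infinite $L$, the same construction gives height $g(L)$ if it avoids the finitely many other languages $H$ with $g(H)\le g(L)$. So $\delta=\omega$, and exactly $\omega$ jumps are needed.

The remaining examples concern coding. Fix a uniformly recursive partition of $\mathbb N$ into infinite sets $C_i$, and call $i$ the *letter* of each element of $C_i$. For an infinite language $L$, put
$$\theta_i(L)=\lim_{n\to\infty}\frac{|(L\cap C_i){\upharpoonright}n|}{|L{\upharpoonright}n|}.$$
Under the *coding criterion*, an acceptable answer is a program for nonnegative rationals $a_i$ such that $\sum_ia_i\le1$ and $a_i\ge\theta_i(L)/2$ for all $i$. Thus each code length $-\log_2a_i$ may exceed the ideal length by at most one bit. If $L$ is finite or one of the limits does not exist, every answer is acceptable.

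**Theorem 5.1**

(a) *With $m\ge3$ letters, $m$ finite, the coding criterion has Helly rank $m-2$. So universal learning needs exactly $2m-4$ jumps.*

(b) *With infinitely many letters it has Helly rank $\omega_1$. Moreover, some uniformly recursive class is learnable under this criterion but has no hyperarithmetic learner.*

(c) *Every ordinal $\delta\le\omega_1$ is the Helly rank of a semantic criterion.*

**Proof** Suppose that the frequency vectors of a chain $(L_0,\ldots,L_k)$ are rational and finitely supported. Then the chain clashes if and only if its Shtarkov sum [19] exceeds $2$:
$$\sum_i\max_j\theta_i(L_j)>2.\tag{6}$$

Call a recursive language *rich* if it meets every $C_i$ infinitely often. Let a rich $L$, a number $n$ and a finitely supported rational probability vector $p$ be given. One can effectively find a rich $H\subset_nL$ with $\theta(H)=p$, as follows. Take a recursive sequence of letters with frequencies $p$ in which every letter occurs infinitely often. Keep $L{\upharpoonright}n$, omit the next element of $L$, and then select an increasing sequence of elements of $L$ with these letters. So the frequency vectors in a tree of languages can be prescribed freely. Below, $u_i$ is the $i$-th unit vector.

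(a) The common answers of a chain depend only on the coordinatewise maximum of its frequency vectors. So an obstruction has at most $m$ terms, and $\delta\le m-2$.

Let $\lambda=1/(m-2)$ and $p_j=(1-\lambda)(\frac1m,\ldots,\frac1m)+\lambda u_j$ for $j<m$. For any $k\ge1$ of these vectors, the sum in (6) is $1+(k-1)\lambda$. This exceeds $2$ exactly when $k=m$. A tree with vector $p_j$ at depth $j$ and all leaves at depth $m-1$ is therefore an obstruction tree of height $m-1$.

(b) Put
$$v_j=(1-2^{-j})u_0+2^{-j}u_j\quad(j\ge0),\qquad w_j=(1-2^{2-j})u_0+2^{2-j}u_j\quad(j\ge2).$$
For $v_0,\ldots,v_{j-1},w_j$, the sum in (6) is $2+2^{1-j}$. Omitting $v_0$ lowers it by $2^{1-j}$. Omitting $v_i$ with $1\le i<j$ lowers it by $2^{-i}$, and omitting $w_j$ lowers it by $2^{2-j}$. So every chain with these vectors is an obstruction.

Construct effectively a tree $T_\infty$ with inner nodes $t_\rho$, one for each finite sequence $\rho$ of numbers. The last language of $t_\rho$ has vector $v_{|\rho|}$. The children of $t_\rho$ are the nodes $t_{\rho i}$ and, if $|\rho|\ge1$, also infinitely many leaves with vector $w_{|\rho|+1}$. Choose the children one after another, with increasing numbers $d_i$ as in the proof of Lemma 4.1(a). Then $T_\infty$ satisfies the hypotheses of Lemma 4.1(b).

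By transfinite induction, each $t_\rho$ with $|\rho|\ge1$ is the root of well-founded thinnings of every countable successor height, in which the heights of the children of each node are nondecreasing. For height $1$, keep only the leaves. For height $\gamma+1>1$, keep only the inner children and give them nondecreasing successor heights with supremum $\gamma$. The latter step applies to the root of $T_\infty$ as well. Hence $\delta=\omega_1$.

For the second claim, take Kleene's recursive tree $U$ of finite sequences of numbers which has an infinite path but no hyperarithmetic one [18]. Call $\rho$ *dead* if no sequence in $U$ of length $|\rho|$ is pointwise bounded by $\rho$. This is decidable. Let $S$ consist of all inner nodes of $T_\infty$ together with the leaves attached to those $t_\rho$ for which $\rho$ is dead. The class $\mathcal L_S$ is uniformly recursive.

Suppose that the root is $S$-full. Then $S$ contains a well-founded thinning $V$ of $T_\infty$. Let $p$ be a path of $U$. If $t_\rho\in V$ and $\rho$ pointwise bounds the first $|\rho|$ values of $p$, then $\rho$ is not dead. So $V$ contains infinitely many inner children of $t_\rho$, among them some $t_{\rho i}$ with $i\ge p(|\rho|)$. Iterating gives an infinite path in $V$, which is impossible. By Lemma 4.1(b), $\mathcal L_S$ is learnable.

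Let $N$ learn $\mathcal L_S$. Locking is uniformly arithmetical in $N$. Proceed as in the proof of Lemma 2.6, always choosing an inner child. This gives a function $g$, arithmetical in $N$, such that for each prefix $\rho$ of $g$ one string locks all terms of $t_\rho$. By that lemma none of these nodes is bad, so no prefix of $g$ is dead. The part of $U$ bounded by $g$ is thus infinite and finitely branching, and it has a path recursive in $g'$. Hence $N$ is not hyperarithmetic.

(c) The ranks $0$ and $\omega_1$ have been obtained. For countable $\gamma\ge1$, let $T$ be the thinning of $T_\infty$ of height $\gamma+1$ constructed in (b). Since the heights of children are nondecreasing, every thinning of $T$ has the same height.

Modify the criterion by making every answer acceptable for the languages outside $\mathcal L_T$. Then $T$ is still an obstruction tree, and all obstructions consist of languages in $\mathcal L_T$. By Lemma 4.1(b), and since thinning does not lower heights, no obstruction tree with a one-term root is higher than $T$. So the rank is $\gamma$. ∎

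## 6 Syntactic Convergence and Bounded Mind Changes

Semantic criteria put no constraint on the relation between successive answers. This section considers two classical constraints of that kind. Universal learners are defined as in Definition 2.2, with the corresponding notion of learning. The first constraint never costs a jump.

**Proposition 6.1** *Let acceptability depend only on the target, and require the learner to converge on every text to a single answer in $Acc(L)$. Then there is a universal learner with no jump.*

**Proof** Call a triple $(F,e,a)$ with $F$ finite *valid* if $a\in Acc(H)$ for all $H\in\mathcal L$ with $F\subseteq H\subseteq W_e$. Let $N$ learn $\mathcal L$ and let $W_e\in\mathcal L$. There is a $\sigma\in W_e^*$ after which no data from $W_e$ change the answer of $N$ [5]. Then $(range(\sigma),e,N(\sigma))$ is valid.

On input $\sigma$, the universal learner inspects the first $|\sigma|$ triples in a fixed enumeration. It takes the first one which satisfies $F\subseteq range(\sigma)\subseteq W_e$ and whose validity is not refuted by a grammar in $B$ below $|\sigma|$. It outputs the corresponding $a$, or $0$ if there is no such triple. On a text for $L\in\mathcal L$, the choice converges to the first valid triple with $F\subseteq L\subseteq W_e$. The answer of this triple is acceptable for $L$. ∎

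A learner identifies $L$ *with at most $n$ mind changes* if, on every text for $L$, it outputs "?" finitely often, then outputs only grammars, changes its grammar at most $n$ times, and ends with a grammar for $L$. Such criteria supply the odd numbers missing from Theorem 2.5. The case $n=0$ corresponds to [20, Theorems 5.2 and 5.3].

**Theorem 6.2** *Let $n\in\mathbb N$. There is a computable machine which, with oracle $B^{(2n+1)}$, identifies $\mathcal L$ with at most $n$ mind changes whenever some learner does so and $B$ is the index set of $\mathcal L$. There is no universal learner for this criterion with $2n$ jumps, even for index sets.*

**Proof** The proof uses the derivatives of Luo and Schulte [16]. Let $\mathcal L_0=\mathcal L$. Let $\mathcal L_{j+1}$ consist of those $L\in\mathcal L_j$ each of whose finite subsets is contained in another member of $\mathcal L_j$. For any $N$ which identifies $\mathcal L$, the following holds.

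> If $L\in\mathcal L_j$ and $\sigma\in L^*$, then $\sigma$ has an extension, consistent with a member of $\mathcal L$, along which $N$ conjectures $L$ and afterwards changes its mind at least $j$ times. (7)

Indeed, extend $\sigma$ within $L^*$ until $N$ conjectures $L$. If $j>0$, apply induction to another member of $\mathcal L_{j-1}$ containing the data. In particular, a class identifiable with at most $n$ mind changes has $\mathcal L_{n+1}=\emptyset$.

Conversely, assume that $\mathcal L\ne\emptyset$ and $\mathcal L_{n+1}=\emptyset$. Its index set $B$ is nontrivial, so the proof of Rice's theorem computes the halting problem uniformly from $B$. Thus "$D\subseteq W_e$" is $B$-recursive for finite $D$, and "$W_e=W_{e'}$" is $\Pi^0_1(B)$. By induction, "$W_e\in\mathcal L_j$" is $\Pi^0_{2j}(B)$. So $B^{(2n+1)}$ can carry out the following algorithm.

> On input $\sigma$, output the least $e\le|\sigma|$ such that, for some $j\le n$, the language $W_e$ is the only member of $\mathcal L_j$ containing $range(\sigma)$. If there is none, repeat the previous output, which initially is "?".

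At most one language qualifies on any input. It is output by its least grammar, and it lies in $\mathcal L_j-\mathcal L_{j+1}$. A different language output later lies outside $\mathcal L_j$, so every mind change lowers $j$. The target qualifies from some point on. Hence the algorithm succeeds with at most $n$ mind changes.

For the lower bound, let $T$ be the tree of all sequences of numbers of length at most $n+1$, with root $\varepsilon$. Put
$$K_\rho=\{\langle\rho,x\rangle:x\in\mathbb N\}\cup\{\langle\pi,x\rangle:\pi i\preceq\rho\text{ for some }i\ge x\}.$$
Every finite subset of $K_\rho$ lies in $K_{\rho i}$ for almost all $i$. Every other language $K_\pi$ containing $\langle\rho,x\rangle$ has $\pi\succeq\rho i$ for some $i\ge x$. Let $S\subseteq T$ and $\mathcal L=\{K_\rho:\rho\in S\}$. By induction on $h=n+1-|\rho|$, these two properties show that $K_\rho\notin\mathcal L_{h+1}$, and that $K_\rho\in\mathcal L_h$ if and only if $\rho$ is $S$-full.

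Choose a set $Q$ which is $\mathbf\Sigma^0_{2n+1}$ but not $\mathbf\Pi^0_{2n+1}$. Write it as a disjoint union of sets $P_i$ which are $\mathbf\Pi^0_{2n}$, or clopen if $n=0$. There is a continuous map $X\mapsto S_X$ such that $\varepsilon\in S_X$ and the node $(i)$ is $S_X$-full exactly when $X\in P_i$. This is immediate for $n=0$ and follows from Lemma 4.2 for $n>0$. The root is never full, so all the resulting classes are identifiable with at most $n$ mind changes.

A universal learner with $2n$ jumps yields learners $N_X$ for which the sets
$$G_\sigma=\{X:N_X(\sigma)\text{ is a grammar for }K_\varepsilon\}\qquad(\sigma\in K_\varepsilon^*)$$
are $\mathbf\Sigma^0_{2n+1}$ and cover Cantor space. Choose $m(\sigma)$ with $range(\sigma)\subseteq K_{(i)}$ for all $i\ge m(\sigma)$. If $X\in G_\sigma\cap P_i$ for such an $i$, then (7), applied to $K_{(i)}\in\mathcal L_n$, forces $n+1$ mind changes. Therefore $X\notin Q$ if and only if, for some $\sigma$, $X\in G_\sigma$ and $X\notin P_i$ for all $i<m(\sigma)$. This makes $Q$ a $\mathbf\Pi^0_{2n+1}$ set, a contradiction. ∎
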